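# The Trade-off Between Input and Output Accuracy in Kernel Mean Estimation for Functions of Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mean embedding of $f(X_1,\dots,X_m)$, for independent $X_l\in\mathbb R^d$, can be estimated by compressing each variable to $n$ weighted points and applying $f$ to all $n^m$ combinations. We ask whether the most accurate compressions of the inputs give the most accurate output, and show that they do not. Consider a Matérn kernel whose optimal $n$-point rate is $n^{-\sigma}$, sufficiently smooth densities, and smooth functions with invertible partial Jacobians. If the inputs are compressed to accuracy $n^{-a}$ before $f$ is known, the best output exponent is exactly
$$b(a)=m\sigma-(m-1)\Big(1-\frac1{2\sigma}\Big)a,\qquad 0<a\le\sigma .$$
The bounds match up to constants for two arguments, and up to logarithms in general. Optimal inputs thus limit the output to $n^{-\sigma-(m-1)/2}$, whereas slowly converging inputs can bring it arbitrarily close to $n^{-m\sigma}$, the rate of $n^m$ freely placed points. For a sum, product, quotient or power that is known in advance, the trade-off disappears.

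## 1 Introduction

Computing with random variables requires a finite representation of their distributions. Schölkopf et al. (2015) proposed weighted point sets, with accuracy measured through kernel mean embeddings. A function of several independent variables is then evaluated on all combinations of their points. Since this is expensive, each variable is first compressed to a *reduced set*, chosen to approximate its own embedding as closely as possible. Simon-Gabriel, Ścibior, Tolstikhin and Schölkopf (2016) proved that this procedure is consistent.

Their analysis transfers accuracy from the inputs to the output. However, the output has far more expansion points than any input, so it might be far more accurate. Can it make full use of these points? If so, is minimising the input errors the way to achieve this?

We show that the answer to the first question is essentially yes, and the answer to the second is no. Input and output accuracy compete, and we determine the exact trade-off.

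The rest of this section fixes the setting, describes the mechanism on an example and reviews earlier work. Section 2 states the upper and lower bounds. Section 3 treats arithmetic operations and estimation from samples, and Section 4 lists what remains open. Complete proofs are in the appendices.

### 1.1 Background on Matérn mean embeddings

Let $k$ be the Matérn kernel on $\mathbb R^d$ whose reproducing kernel Hilbert space is the Sobolev space $H^s$, for a real $s>d/2$. A finite signed measure $\nu$ has the embedding $\int k(x,\cdot)\,d\nu(x)$. The norm of this embedding is equivalent to
$$\|\nu\|:=\Big(\int|\mathcal F\nu(\xi)|^2\langle\xi\rangle^{-2s}\,d\xi\Big)^{1/2}$$
(Wendland, 2004, Chapter 10). Here $\langle\xi\rangle=1+|\xi|$, $\mathcal F\nu(\xi)=\int e(-\xi\cdot x)\,d\nu(x)$ and $e(t)=e^{2\pi it}$. We work with this norm and set
$$\sigma:=s/d>1/2 .$$
For a distribution with a bounded, compactly supported density, it is classical that the best $n$-point approximation has error of order $n^{-\sigma}$. The lower bound also follows from Lemma 9 below.

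### 1.2 Reduced sets and the product estimator

Let $m\ge2$, and let $X_1,\dots,X_m$ be independent with laws $P_1,\dots,P_m$ on $I=[0,1]^d$. Any other cube would do as well. A *reduced set of size $n$* is a possibly random signed measure $\hat P_l$ on $I$ with at most $n$ atoms. Write $P=\bigotimes_lP_l$ and $\hat P=\bigotimes_l\hat P_l$.

For $f:I^m\to\mathbb R^d$, the *product estimator* is the embedding of the image measure $f_\#\hat P$. For two arguments it reads $\sum_{i,j}w_iu_j\,k(f(x_i,y_j),\cdot)$, which is the estimator $\hat\mu_3$ of Simon-Gabriel et al. (2016). The input and output errors are
$$\delta:=\max_l\big(\mathbb E\|\hat P_l-P_l\|^2\big)^{1/2},\qquad \mathcal E(f):=\big(\mathbb E\|f_\#\hat P-f_\#P\|^2\big)^{1/2}.$$
When the inputs and the output have bounded densities, counting atoms gives
$$\delta\ge c\,n^{-\sigma},\qquad \mathcal E(f)\ge c\,n^{-m\sigma}.\tag{1}$$

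Simon-Gabriel et al. (2016, Section 3.1) show that the joint embedding inherits the rate of the marginals, but they obtain no rate for the output. For the functions considered here and weights with bounded absolute sum, a telescoping argument gives $\mathcal E(f)=O(\delta)$; see (11). This leaves open the whole range of exponents between $\sigma$ and $m\sigma$.

### 1.3 Illustration with two real variables

Take $m=2$ and the Laplacian kernel, so that $s=d=1$. The error is then essentially the $L^2$ distance between distribution functions. The following picture is only heuristic.

Cut $[0,1]$ into $M$ cells. In each cell, represent $X$ by a randomly shifted grid of spacing $1/n$. Represent $Y$ by a randomly placed *cluster* of $n/M$ points whose total width is about $1/n$. This is a wasteful representation of $Y$, with error $1/M$ instead of $1/n$.

Under $f$, however, the points of a cluster fill the gaps between the images of the grid points. Each pair of cells therefore produces evenly spread output points, and an error comparable to a single weight, $n^{-2}$. About $M$ pairs of cells contribute at each output value, and their errors are uncorrelated. This suggests
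$$\mathcal E(f)\approx\sqrt M\,n^{-2}=n^{-2}\delta^{-1/2}.$$
Our theorems show that this order is achievable and cannot be improved. Optimal inputs give at best $n^{-3/2}$, while inputs of accuracy $n^{-1/2}$ can give $n^{-7/4}$.

### 1.4 Other related work

With i.i.d. points the product estimator is a multisample U-statistic. It has smaller variance than plain Monte Carlo but the same rate (Hoeffding, 1948; Kuntz et al., 2022). Kernel quadrature provides accurate reduced sets for a single distribution (Hayakawa et al., 2022; Neumayer et al., 2026). Zhu et al. (2019) apply reduced sets recursively, and Bilgin et al. (2025) compare numerically how different quantisers behave under arithmetic. We know of no earlier result showing that separately compressed variables can approach the rate $n^{-m\sigma}$ for a whole class of functions, or that accurate marginals prevent this.

Several of our ingredients are classical. Independent local rules of high order go back to Bakhvalov (1959) and Haber (1969). Our window satisfies the conditions of Strang and Fix (1973), and our clusters act like dither signals (Schuchman, 1964). Smoothing by integrating out one variable is used by Griebel et al. (2013).

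The lower bound follows the Fourier method of discrepancy theory. It uses a version of the Cassels–Montgomery lemma (Montgomery, 1994), which we prove for signed weights by a rank argument in the spirit of Welch (1974). For $s=d=1$, the endpoint $a=\sigma$ has the exponent of half-space discrepancy (Beck, 1983; Alexander, 1990). That theory tests all directions. Here only a small open set of directions is tested, and the accuracy of the marginals has to stand in for the others. This is the source of the trade-off.

## 2 Main results

We make the following assumptions throughout.

**Assumptions 1.**

(i) Each $P_l$ has a bounded density $p_l$, supported in a fixed compact set $K\subset(0,1)^d$.

(ii) The function $f$ is *$\kappa$-regular* for some $\kappa>1$. This means that it is $C^\infty$ near $I^m$, and that on $I^m$ all singular values of the partial Jacobians $\partial f/\partial x_l$ lie in $(1/\kappa,\kappa)$.

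For real variables, (ii) says that no partial derivative vanishes. Some such condition is necessary, since for $f(x)=x_1$ the output is just an input. Define
$$b(a):=m\sigma-(m-1)\Big(1-\frac1{2\sigma}\Big)a .$$

### 2.1 Achievable rates

**Theorem 1.** *Let $0<a\le\sigma$ and $\kappa>1$. Suppose that each $p_l$ belongs to $H^r$, where $a(1+mr/s)>b(a)$. Then for all large $n$ there are random reduced sets of size $n$ such that $\|\hat P_l-P_l\|\le Cn^{-a}$ with probability one and, for every $\kappa$-regular $f$,*
$$\mathcal E(f)\le C_f\,n^{-b(a)}\times\begin{cases}1&\text{if }m=2\text{ or }a=\sigma,\\(\log n)^{ms}&\text{otherwise.}\end{cases}$$
*The reduced set $\hat P_l$ depends neither on $f$ nor on the other densities. Its weights have bounded absolute sum. If the densities are $C^\infty$, the weights can be taken nonnegative.*

Since $b(a)>\sigma$, the output converges faster than any $n$-point representation of an input can. For $C^\infty$ densities every $a$ is allowed, and $b(a)\to m\sigma$ as $a\to0$. The exponent in (1) is thus approached by consistent reduced sets that ignore $f$.

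Little smoothness is needed to see the effect. At $a=\sigma$ the condition is $r>(m-1)d/(2m)$. In the example of Section 1.3, uniform distributions on intervals allow every $r<1/2$, and hence every $a\in(4/5,1]$.

*Proof sketch.* We split $I$ into cells of side $1/M\approx n^{-a/s}$ and give each variable its own type of cluster. The Fourier transform of the $l$-th cluster nearly vanishes on a band of frequencies, and consecutive bands overlap. By regularity, an output frequency only involves input frequencies of comparable size, in all variables at once. It is therefore suppressed as soon as it falls in one of the bands. Independent shifts then make the errors of different cells orthogonal. Details are in Appendix A. ∎

### 2.2 A matching lower bound

Fix a $\kappa$-regular $f_0$ and write $x=(x_1,x')$. For a $d\times(m-1)d$ matrix $\Lambda$, with Frobenius norm $|\Lambda|$, put
$$f_\Lambda(x):=f_0(x)+\Lambda x' .$$
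For small $\Lambda$ this function is again $\kappa$-regular.

**Theorem 2.** *Let $0<a\le\sigma$, $0<\tau\le1$ and $C_0>0$. There is $c>0$ such that, for all large $n$, any reduced sets of size $n$ with $\delta\le C_0n^{-a}$ satisfy*
$$\int_{|\Lambda|\le\tau}\mathcal E(f_\Lambda)^2\,d\Lambda\ \ge\ c\,n^{-2b(a)} .$$

The weights may be signed and arbitrarily large. The reduced sets may be mutually dependent, and may use full knowledge of $f_0$ and of all the densities. Knowing the function up to an arbitrarily small linear perturbation thus does not help.

Exceptional functions that change with $n$ do not explain the bound. Fix a sequence of reduced sets with $\delta=O(n^{-a})$, and let $b'>b(a)$. For each $j$, the set of small $\Lambda$ with $\mathcal E(f_\Lambda)\le jn^{-b'}$ for all $n\ge j$ is closed by Fatou's lemma. It has empty interior by Theorem 2. So the rate $n^{-b'}$ fails for a Baire-generic $\Lambda$.

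Consider finally reduced sets that minimise the input error, even only up to a constant. Then $a=\sigma$. In terms of the number $n^m$ of output points, the best exponent is
$$\frac{b(\sigma)}m=\frac12+\frac{\sigma-1/2}{m},$$
which tends to the Monte Carlo exponent as $m$ grows. With small $a$, Theorem 1 keeps it arbitrarily close to $\sigma$ for every $m$.

*Proof sketch.* A measure with $n^m$ atoms has a substantial Fourier error in every centred box of volume $Cn^m$. We take long boxes of width $M\approx n^{a/s}$, pointing in the direction that $f_\Lambda$ tests. Accurate marginals exclude error near the origin. The error must therefore lie further along the box, where a nearby $f_{\Lambda'}$ detects it. Details are in Appendix B. ∎

## 3 Known functions and unknown distributions

### 3.1 Application to arithmetic operations

The average over $\Lambda$ in Theorem 2 cannot be dropped. For some functions, exact knowledge removes the trade-off.

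**Theorem 3.** *Let the densities be $C^\infty$, and let*
$$f(x)=\varphi_0\big(\varphi_1(x_1)+\dots+\varphi_m(x_m)\big).$$
*Assume that $\varphi_1,\dots,\varphi_m$ are diffeomorphisms from a neighbourhood of $I$ onto open subsets of $\mathbb R^d$, and that $\varphi_0$ is smooth with invertible Jacobian near $\sum_l\varphi_l(I)$. Then there are deterministic reduced sets of size $n$, with nonnegative weights, such that $\delta=O(n^{-\sigma})$ and $\mathcal E(f)=O(n^{-m\sigma})$.*

Both bounds in (1) are then attained at once. On ranges with $x>1$ and $y>0$, the theorem covers the three operations in the experiment of Simon-Gabriel et al. (2016):
$$xy=e^{\log x+\log y},\qquad x/y=e^{\log x-\log y},\qquad x^y=\exp\exp(\log\log x+\log y).$$

The proof, in Appendix C, uses grids of different spacings in the coordinates $\varphi_l$, as on a vernier scale. The same effect underlies the small lattice point errors for triangles of irrational slope (Hardy and Littlewood, 1922).

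### 3.2 Application to the U-statistic estimator

Suppose now that we only have $N$ i.i.d. observations of each $X_l$, with empirical measures $P_{l,N}$. The U-statistic estimator is the embedding of $f_\#\bigotimes_lP_{l,N}$, and its error is $O(N^{-1/2})$.

**Corollary 4.** *Let the densities be $C^\infty$, and let $\beta>1/(2m\sigma)$ and $\kappa>1$. Each sample can be compressed separately to $n=\lceil N^\beta\rceil$ weighted points so that, for every $\kappa$-regular $f$,*
$$\mathbb E\,\Big\|f_\#\hat P-f_\#\bigotimes_lP_{l,N}\Big\|^2=o(1/N).$$

The compressed estimator is thus equivalent to the U-statistic to first order. By (1), no exponent below $1/(2m\sigma)$ is possible. Preserving the accuracy $N^{-1/2}$ of each *input* would require order $N^{1/(2\sigma)}$ points per variable, essentially the $m$-th power of what the output needs. The proof is in Appendix D.

## 4 Conclusion and future work

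The embedding distance of a reduced set is the wrong objective when that set will be combined with others. The product estimator can use its $n^m$ points almost optimally, but if $f$ is not known exactly, it can do so only at the expense of the marginals. These results concern accuracy per expansion point; forming the output still takes $n^m$ evaluations of $f$.

We do not know whether the logarithm for $m\ge3$ or the smoothness threshold in Theorem 1 is necessary. It would also be interesting to decide whether the additive form in Theorem 3 is, locally, the only way to attain both bounds in (1).

## A Detailed Proof of Theorem 1

### A.1 Notation and preliminaries

Constants $C,c$ may change between occurrences. They never depend on $n$, on the scales $M,J,T$ introduced below, or on cells and random shifts. We write $O(x^{-\infty})$ for a quantity that is $O(x^{-j})$ for every $j$, and $\lambda$ for Lebesgue measure. Densities are identified with measures.

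Fix $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on $K$. Fix a real Schwartz function $\vartheta$ with $\mathcal F\vartheta(\xi)=1$ for $|\xi|\le1$ and $\mathcal F\vartheta(\xi)=0$ for $|\xi|\ge2$. Put $\vartheta_T=T^d\vartheta(T\,\cdot)$.

We use three standard facts. In the first two, $F$ is a smooth map from a fixed cube of $\mathbb R^d$ to $\mathbb R^d$ whose Jacobian has singular values in $[1/\kappa,\kappa]$. The constants depend on $F$ only through $\kappa$ and bounds on its derivatives of positive order.

**(F1)** By Taylor's formula, $F$ is $2\kappa$-bi-Lipschitz on subcubes of side $c$. In particular, $F_\#\lambda$ has a bounded density.

**(F2)** Say that $\omega$ *resonates* with $u$ if $\omega\ne0$ and $|u|/(2\kappa)\le|\omega|\le2\kappa|u|$. If it does not, then $|DF^{\top}u+\omega|\ge c(|u|+|\omega|)$. Non-stationary phase (Hörmander, 1983, Theorem 7.7.1) then gives, for every $j$ and every smooth $\alpha$ supported inside the cube,
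$$\Big|\int\alpha(t)\,e(-u\cdot F(t)-\omega\cdot t)\,dt\Big|\le C_j\|\alpha\|_{C^j}(1+|u|+|\omega|)^{-j}.$$

**(F3)** Multiplication by a function in $C_c^\infty$ is bounded for $\|\cdot\|$. So is $\nu\mapsto\varphi_\#\nu$ on measures supported in a fixed compact set, if $\varphi$ is smooth with invertible Jacobian near that set. The bound is uniform over compact smooth families of maps. This is the coordinate invariance of Sobolev spaces (Taylor, 1996, Chapter 4), combined with a partition of unity.

The first lemma adds up local quadrature errors.

**Lemma 5.** *Let $q>s$ be an integer, let $0<h\le1$, and let $\nu=\int\nu_\theta\,d\Pi(\theta)$ for a positive measure $\Pi$. Suppose that each $\nu_\theta$ has total variation at most $1$, is supported in a ball $B_\theta$ of centre $z_\theta$ and radius $Ch$, and satisfies*
$$\Big|\int g\,d\nu_\theta\Big|\le h^q\|g\|_{C^q(B_\theta)}\quad\text{for all smooth }g.$$
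*If $\Pi$ has mass at most $\beta$ and $\Pi\{|z_\theta-z|\le h\}\le\beta h^d$ for all $z$, then $\|\nu\|\le C\beta h^s$.*

*Proof.* Let $V\ge1$, and let $g$ have $\|g\|_2=1$ and spectrum in $\{|u|\le V\}$. Put $\Omega_V=V^d\langle V\cdot\rangle^{-d-1}$. From $g=g*\vartheta_V$ and Cauchy–Schwarz,
$$|D^jg|^2\le CV^{2j}\,|g|^2*\Omega_V\qquad(j\le q).$$
Let $V'=\min(V,1/h)$. For $|z-z'|\le Ch$ we have $\Omega_V(z')\le C\langle Vh\rangle^d\,\Omega_{V'}(z)$. The function $g^*=(|g|^2*\Omega_{V'})^{1/2}$ has $\|g^*\|_2\le C$. Using the $C^q$ bound if $Vh\le1$ and the total variation otherwise, we get
$$\Big|\int g\,d\nu_\theta\Big|\le C\min\{(Vh)^q,(Vh)^{d/2}\}\,g^*(z)\qquad\text{whenever }|z-z_\theta|\le h.$$
Average over these $z$ and integrate in $\theta$. The function $z\mapsto h^{-d}\Pi\{|z_\theta-z|\le h\}$ is at most $\beta$ and has integral at most $C\beta$, so its $L^2$ norm is at most $C\beta$. By Cauchy–Schwarz and duality,
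$$\Big(\int_{|u|\le V}|\mathcal F\nu|^2\Big)^{1/2}\le C\beta\min\{(Vh)^q,(Vh)^{d/2}\}.$$
Multiply by $V^{-s}$ and sum over dyadic $V$, using $d/2<s<q$. ∎

The second lemma shows that smoothing the inputs barely changes the output.

**Lemma 6.** *Let $p_l\in H^r$, $T\ge1$ and $\tilde p_l=\chi\cdot(\vartheta_T*p_l)$. Then $\|\tilde p_l\|_{C^j}\le C_jT^j$ for all $j$, and*
$$\|\tilde p_l-p_l\|\le CT^{-s-r},\qquad\Big\|f_\#\bigotimes_l\tilde p_l-f_\#P\Big\|\le CT^{-s-mr}.$$

*Proof.* The derivative bound holds because $p_l$ is bounded. Next, $\tilde p_l-p_l=\chi v$, where $v$ has spectrum in $\{|\omega|\ge T\}$ and $\|v\|_2\le CT^{-r}$. With (F3) this gives the first estimate.

By telescoping, it remains to bound $\nu=f_\#\bigotimes_j(\chi v_j)$, where all $v_j$ are bounded in $H^r$ and one of them, $v_l$, has spectrum in $\{|\omega|\ge T\}$.

If $|\xi|<T/(2\kappa)$, no frequency of $v_l$ resonates with $\xi$. Integrating first in $x_l$ and using Plancherel's theorem and (F2) gives $\mathcal F\nu(\xi)=O(T^{-\infty})$.

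If $|\xi|\ge T/(2\kappa)$, no frequency below $T/(4\kappa^2)$ resonates with $\xi$. By the same argument, deleting these frequencies from every $v_j$ changes $\mathcal F\nu(\xi)$ by $O(T^{-\infty})$, uniformly in $\xi$. The resulting tensor product has $L^2$ norm $O(T^{-mr})$. So does its image under $f$, because $f_\#(\lambda|_{I^m})$ has a bounded density by (F1). Since $\langle\xi\rangle^{-s}\le CT^{-s}$ in this range and $\langle\xi\rangle^{-2s}$ is integrable, the claim follows. ∎

### A.2 Construction of the reduced sets

Fix $\epsilon\in(0,1)$ and an integer $q\ge2ms$, and put $q'=\lceil q/\epsilon\rceil$. Note that $q>md$. Let $M$ be a large integer, $J\ge2$ an integer, and $T=M^{1-\epsilon}$. We compress any real smooth functions $\tilde p_l$ with
$$\operatorname{supp}\tilde p_l\subset\operatorname{supp}\chi,\qquad\|\tilde p_l\|_{C^j}\le C_jT^j\quad\text{for all }j.\tag{2}$$

**Window.** Let $W$ be the convolution of a $C_c^\infty$ probability density with $q+q'$ copies of $\mathbf 1_{[0,1]^d}$. Then $W\ge0$ and $\sum_{i\in\mathbb Z^d}W(\cdot-i)=1$. All derivatives of $\mathcal FW$ of order less than $q+q'$ vanish on $\mathbb Z^d\setminus\{0\}$. Let $S$ be a cube that contains every unit cube meeting $\operatorname{supp}W$.

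For a probability measure $\gamma$ and $U\in[0,1)^d$, define the periodic measure $\gamma^U=\gamma*\sum_{j\in\mathbb Z^d}\delta_{j+U}$. If $U$ is uniform, then $\mathbb E\gamma^U=\lambda$. For $G\in C_c^\infty$, Poisson summation gives
$$\int G\,d(\gamma^U-\lambda)=\sum_{\omega\in\mathbb Z^d\setminus\{0\}}\mathcal FG(\omega)\,\overline{\mathcal F\gamma(\omega)}\,e(\omega\cdot U).\tag{3}$$
Hence $W\cdot(\gamma^U-\lambda)$ annihilates polynomials of degree less than $q+q'$. In particular, $W\gamma^U$ is a probability measure.

**Clusters.** Put $\kappa_1=2\kappa\sqrt d$, $A=\lceil\kappa_1^2\rceil$, $L=\lceil(q+md)\log_2J\rceil$ and $w=J^{-(m-1)}$.

*First variable.* Let $\gamma_1$ be uniform on $(2AJ)^{-1}\{0,\dots,2AJ-1\}^d$. Then $\mathcal F\gamma_1(\omega)=0$ for integer $\omega$ with $0<|\omega|_\infty<2AJ$. Summing a geometric series also gives $|\mathcal F\gamma_1(v)|\le1/(2|v|_\infty)$ for real $v$ with $0<|v|_\infty\le AJ$.

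*Middle variables.* For $1<l<m$, let $\gamma_l$ be the $L$-fold convolution of $\gamma_1$, scaled by $J^{-(l-1)}$. It has at most $(2AJL)^d$ atoms, and
$$|\mathcal F\gamma_l(\omega)|\le2^{-L}\le J^{-q-md}\qquad\text{for }J^{l-1}\le|\omega|_\infty\le AJ^l.\tag{4}$$

*Last variable.* Let $\psi$ be a Schwartz probability density with spectrum in $(-1,1)^d$, and let $\tilde\gamma$ have density $w^{-d}\psi(\cdot/w)$. We obtain $\gamma_m$ by discretising $\tilde\gamma$.

For each $y\in\mathbb Z^d$ with $\langle y\rangle^2\le J$, cut the *block* $w(y+[0,1]^d)$ into $\lceil J/\langle y\rangle^2\rceil^d$ equal subcubes. Their side is $h_y\le\langle y\rangle^2J^{-m}$. On each subcube, replace $\tilde\gamma$ by a positive measure on that subcube with at most $\binom{q-1+d}{d}$ atoms and the same moments of degree less than $q$. This is possible by the theorem of Tchakaloff (1957). Move the mass of all other blocks, which is $O(J^{-\infty})$, to the origin. The resulting measure $\gamma_m$ has $O(J^d)$ atoms, since $\sum_y\langle y\rangle^{-2d}<\infty$.

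**Reduced sets.** Take independent uniform shifts $U_{l,i}$ and define
$$\int g\,d\hat P_l:=M^{-d}\sum_{i\in\mathbb Z^d}\int(g\tilde p_l)\Big(\frac{i+t}M\Big)\,W(t)\,d\gamma_l^{U_{l,i}}(t).\tag{5}$$
Only the $O(M^d)$ *cells* $(i+S)/M$ that meet $\operatorname{supp}\chi$ contribute. They lie in $I$ when $M$ is large. Thus $\hat P_l$ has bounded total variation, and it is nonnegative if $\tilde p_l$ is. It has at most $C(MJ)^d$ atoms if $m=2$, and at most $C(MJL)^d$ in general. Replacing each $\gamma_l^{U_{l,i}}$ by $\lambda$ in (5) gives $\int g\tilde p_l$.

### A.3 The error of one tuple of cells

**Lemma 7.** *Let $F:S^m\to\mathbb R^d$ be $\kappa$-regular on $S^m$, let $\alpha_1,\dots,\alpha_m$ be smooth on $S$, and let $U_1,\dots,U_m$ be any shifts. Put $\nu_l=\alpha_lW\cdot(\gamma_l^{U_l}-\lambda)$ and $\rho=F_\#\bigotimes_l\nu_l$. Then*
$$\|\rho\|\le CJ^{-ms},\qquad\sup_{|u|\le1}|\mathcal F\rho(u)|\le CJ^{-q}.$$
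*The constants depend on $F$ and the $\alpha_l$ only through $\kappa$ and $C^j$ bounds on $DF$ and the $\alpha_l$.*

*Proof.* **Step 1: Each variable suppresses one band.** Partition the frequencies into
$$\mathcal B_1=\{|u|\le\kappa_1J\},\qquad\mathcal B_l=\{\kappa_1J^{l-1}<|u|\le\kappa_1J^l\}\ \ (1<l<m),\qquad\mathcal B_m=\{|u|>\kappa_1J^{m-1}\}.$$
Let $u\in\mathcal B_l$. Freeze all variables except $t_l$ and put $G(t_l)=\alpha_lW\,e(-u\cdot F)$. We claim that
$$\Big|\int G\,d(\gamma_l^{U_l}-\lambda)\Big|\le CJ^{-q},\tag{6}$$
where for $l=m$ the cluster $\gamma_m$ is replaced by $\tilde\gamma$.

We use (3) and (F2). For $l=1$, only frequencies with $|\omega|\ge2AJ>2\kappa|u|$ occur in (3). They do not resonate with $u$, so they contribute $O(J^{-\infty})$.

For $l>1$ we have $|u|>J$, so the non-resonant frequencies again contribute $O(J^{-\infty})$. A resonant $\omega$ has $|\omega|_\infty>J^{l-1}$. If $l=m$, this gives $\mathcal F\tilde\gamma(\omega)=0$. If $l<m$, we also have $|\omega|_\infty\le AJ^l$. There are $O(J^{md})$ such frequencies, and (4) completes the proof of (6).

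The case $l=1$ gives the second assertion of the lemma. Let $\tilde\rho$ be defined like $\rho$, with $\tilde\gamma$ in place of $\gamma_m$. All factors have bounded total variation, so (6) gives $|\mathcal F\tilde\rho|\le CJ^{-q}$ everywhere. Hence $\|\tilde\rho\|\le CJ^{-q}$.

**Step 2: The first $m-1$ variables spread mass evenly at scale $w$.** Put
$$\bar\nu=\bigotimes_{l<m}W\cdot(\gamma_l^{U_l}+\lambda).$$
This positive measure has mass $2^{m-1}$, and $\bigotimes_{l<m}\nu_l$ has a bounded density with respect to it.

Fix $t_m\in S$ and let $\pi=F(\cdot,t_m)_\#\bar\nu$. Every $u$ with $|u|\le1/w$ lies in some $\mathcal B_l$ with $l<m$. By (6) with $\alpha_l=1$, and (F2) with $\omega=0$,
$$|\mathcal F\pi(u)|\le C(J^{-q}+\langle u\rangle^{-q}).$$
Since $q>md$, it follows that $\int_{|u|\le1/w}|\mathcal F\pi|\le C$.

Take a nonnegative Schwartz function that is at least $1$ on the unit ball and has spectrum in the unit ball. Integrating its translates, dilated by $w$, against $\pi$ gives
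$$\bar\nu\{t':|F(t',t_m)-z|\le w\}\le Cw^d\qquad\text{for all }z\in\mathbb R^d.\tag{7}$$

**Step 3: Discretising the last cluster.** The mass moved to the origin contributes $O(J^{-\infty})$ to $\|\rho-\tilde\rho\|$.

Fix one of the subdivided blocks, with index $y$. Write $h=h_y$ and $\psi_y=\sup_{y+[0,1]^d}\psi$. Only $O(1)$ translates of the block by $\mathbb Z^d+U_m$ meet $\operatorname{supp}W$. Let $B\subset S$ be one of them, with centre $t_B$.

On a subcube $Q\subset B$ with centre $t_Q$, the discretisation error $e_Q$ has total variation at most $2\psi_y(h/w)^d$ and annihilates polynomials of degree less than $q$. The contribution of $B$ to $\rho-\tilde\rho$ is
$$\sum_Q\int F(t',\cdot)_\#(\alpha_mW\,e_Q)\ d\Big(\bigotimes_{l<m}\nu_l\Big)(t').$$
By Taylor's formula this has the form required in Lemma 5, with $\theta=(t',Q)$, $z_\theta=F(t',t_Q)$ and
$$\Pi=C\psi_y(h/w)^d\ \bar\nu\otimes(\text{counting measure}).$$

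There are $(w/h)^d$ subcubes, so $\Pi$ has mass $O(\psi_y)$. For given $t'$ and $z$, (F1) shows that only $O(1)$ subcubes satisfy $|F(t',t_Q)-z|\le h$. There are none unless $|F(t',t_B)-z|\le Cw$. Thus (7) gives $\Pi\{|z_\theta-z|\le h\}\le C\psi_yh^d$.

Lemma 5 bounds the contribution of $B$ by $C\psi_yh_y^s$. Summing over the blocks,
$$\|\rho-\tilde\rho\|\le CJ^{-ms}\sum_y\psi_y\langle y\rangle^{2s}+O(J^{-\infty})\le CJ^{-ms}.\qquad∎$$

### A.4 Summing over the cells

**Proposition 8.** *Under (2), the reduced sets (5) satisfy $\|\hat P_l-\tilde p_l\|\le CM^{-s}$ for all shifts. For every $\kappa$-regular $f$,*
$$\Big(\mathbb E\Big\|f_\#\hat P-f_\#\bigotimes_l\tilde p_l\Big\|^2\Big)^{1/2}\le C_f\big(M^{-\epsilon q}+M^{-s-(m-1)d/2}J^{-ms}\big).$$

*Proof.* **Step 1: The inputs.** Write $\eta_l=\hat P_l-\tilde p_l=\sum_i\eta_{l,i}$, where
$$\int g\,d\eta_{l,i}=M^{-d}\int g\Big(\frac{i+t}M\Big)\,\alpha_{l,i}W\,d(\gamma_l^{U_{l,i}}-\lambda),\qquad\alpha_{l,i}(t)=\tilde p_l\Big(\frac{i+t}M\Big).$$
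The $\eta_{l,i}$ are independent and centred, with total variation $O(M^{-d})$.

By (2), the $\alpha_{l,i}$ are uniformly bounded in every $C^j$. On $S$, each differs from a polynomial of degree less than $q'$ by $O((T/M)^{q'})=O(M^{-q})$. Expand $g$ to degree $q-1$ as well. The product of the two polynomials is annihilated by $W\cdot(\gamma_l^{U_{l,i}}-\lambda)$, so
$$\Big|\int g\,d\eta_{l,i}\Big|\le CM^{-d-q}\|g\|_{C^q((i+S)/M)}.\tag{8}$$
Apply Lemma 5 with $h=1/M$, $z_i=i/M$, and $\Pi$ equal to $CM^{-d}$ times counting measure on the contributing cells. This gives $\|\eta_l\|\le CM^{-s}$.

**Step 2: Terms with a smooth factor.** Expand $\bigotimes_l(\tilde p_l+\eta_l)-\bigotimes_l\tilde p_l$. Consider a term that contains both a factor $\tilde p_j$ and a factor $\eta_l$.

Differentiating $\int e(-\xi\cdot f)\,\tilde p_j\,dx_j$ at most $q$ times in $x_l$ produces at most $q$ powers of $\xi$. By (F2) with $\omega=0$, and (2), this function of $x_l$ has $C^q$ norm at most $CT^q$, uniformly in $\xi$ and the other variables.

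Summing (8) over $i$, the image of the term under $f$ has Fourier transform bounded by $C(T/M)^q$. Its norm is therefore $O(M^{-\epsilon q})$.

**Step 3: The remaining term.** We have
$$f_\#\bigotimes_l\eta_l=\sum_{\mathbf i}Z_{\mathbf i},\qquad Z_{\mathbf i}=f_\#\bigotimes_l\eta_{l,i_l}.$$
If $i_l\ne i_l'$, then $Z_{\mathbf i'}$ does not depend on $U_{l,i_l}$, while $Z_{\mathbf i}$ has mean zero in that shift. So the $Z_{\mathbf i}$ are orthogonal in expectation.

Apply Lemma 7 with $F(t)=Mf((\mathbf i+t)/M)$ and the amplitudes $\alpha_{l,i_l}$. This $F$ is $\kappa$-regular, and its derivatives of positive order are bounded uniformly in $M$. Since $\mathcal FZ_{\mathbf i}(\xi)=M^{-md}\mathcal F\rho(\xi/M)$,
$$\|Z_{\mathbf i}\|^2=M^{d-2md}\int|\mathcal F\rho(u)|^2\langle Mu\rangle^{-2s}\,du.$$
The region $|u|\ge1$ contributes at most $CM^{-2s}\|\rho\|^2\le CM^{-2s}J^{-2ms}$ to the integral.

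For $|u|\le1$, Lemma 7 gives $|\mathcal F\rho(u)|\le CJ^{-q}$, and (8) gives $|\mathcal F\rho(u)|\le C(\langle Mu\rangle/M)^q$. Multiplying these bounds and using $q\ge2ms$ shows that this region also contributes at most $CM^{-2s}J^{-2ms}$.

There are $O(M^{md})$ tuples $\mathbf i$, so
$$\mathbb E\Big\|\sum_{\mathbf i}Z_{\mathbf i}\Big\|^2\le CM^{-(m-1)d-2s}J^{-2ms}.\qquad∎$$

### A.5 Proof of Theorem 1

Since $b(a)>a$, the hypothesis forces $r>0$. Choose $\epsilon$ so small that
$$(1-\epsilon)(s+r)\ge s,\qquad(1-\epsilon)\,a\,(1+mr/s)\ge b(a).$$
Then choose an integer $q\ge2ms$ with $\epsilon qa/s\ge b(a)$.

Put $H=n^{1/d-a/s}\ge1$. Let $\ell=1$ if $m=2$, and $\ell=1+\log H$ otherwise. Set
$$M=\lfloor c_0n^{a/s}\rfloor,\qquad J=1+\lceil H/\ell\rceil .$$
Then $J\le3H/\ell$, and $L\le C\ell$ if $m\ge3$. Each reduced set thus has at most $Cc_0^dn$ atoms, which is at most $n$ for small $c_0$.

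Take $\tilde p_l$ from Lemma 6. That lemma and Proposition 8 bound the input error by $C(T^{-s-r}+M^{-s})\le Cn^{-a}$, and give
$$\mathcal E(f)\le C_f\big(T^{-s-mr}+M^{-\epsilon q}+M^{-s-(m-1)d/2}J^{-ms}\big).$$
The first two terms are $O(n^{-b(a)})$. The third is at most
$$C\ell^{ms}\,n^{-a-(m-1)a/(2\sigma)}\,n^{-m\sigma+ma}=C\ell^{ms}n^{-b(a)}.$$
If $a=\sigma$, then $H=\ell=1$.

Finally, $C^\infty$ densities satisfy (2) themselves. Taking $\tilde p_l=p_l$ then gives nonnegative weights. ∎

## B Detailed Proof of Theorem 2

**Lemma 9.** *Let $\pi$ be a probability measure on $\mathbb R^D$ with density at most $H$ and support in $\{|x|\le H\}$. There are $c_1>0$ and $C_1\ge1$, depending only on $D$ and $H$, with the following property. If $B=\prod_j[-R_j,R_j]$ with all $R_j\ge1$, and the signed measure $\hat\pi$ has at most $|B|/C_1$ atoms, then*
$$\int_B|\mathcal F(\hat\pi-\pi)|^2\ge c_1 .$$

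*Proof.* Let $\mathcal T_\nu$ be the operator on $L^2(B/2)$ with kernel $\mathcal F\nu(\omega-\omega')$. Its Hilbert–Schmidt norm satisfies
$$\|\mathcal T_\nu\|_{HS}^2=\int_B|\mathcal F\nu(\omega)|^2\prod_j(R_j-|\omega_j|)\,d\omega .$$
Since $|\mathcal F\pi|\ge1/2$ on a fixed neighbourhood of the origin, $\|\mathcal T_\pi\|_{HS}^2\ge c|B|$. By Plancherel's theorem, the operator norm of $\mathcal T_\pi$ is at most $H$.

The null space of $\mathcal T_{\hat\pi}$ has codimension at most $|B|/C_1$, as each atom contributes rank one. Summing over an orthonormal basis of this null space,
$$|B|\int_B|\mathcal F(\hat\pi-\pi)|^2\ \ge\ \|\mathcal T_\pi-\mathcal T_{\hat\pi}\|_{HS}^2\ \ge\ c|B|-H^2|B|/C_1 .$$
It remains to take $C_1$ large. ∎

Taking $D=d$ and $B$ a cube proves (1).

*Proof of Theorem 2.* By Markov's inequality, with probability at least $1/2$ all input errors are at most $\sqrt{2m}\,C_0n^{-a}$. It therefore suffices to treat deterministic reduced sets with errors at most $\delta'=\sqrt{2m}\,C_0n^{-a}$.

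Let $\Phi_\Lambda(x)=(f_\Lambda(x),x')$. The map $\Phi_0$ has invertible Jacobian on a compact neighbourhood of $I^m$. It therefore sends Lebesgue measure on that neighbourhood to a measure with bounded density. Moreover, $\Phi_\Lambda$ is $\Phi_0$ followed by a shear. Hence the measures $(\Phi_\Lambda)_\#P$, for $|\Lambda|\le1$, satisfy the hypothesis of Lemma 9 with a common $H$.

For $\xi\in\mathbb R^d$ and $\zeta\in\mathbb R^{(m-1)d}$, let $E(\xi,\zeta)$ be the Fourier transform of $(\Phi_0)_\#(\hat P-P)$. The Fourier transform of $(\Phi_\Lambda)_\#(\hat P-P)$ is then $E(\xi,\Lambda^\top\xi+\zeta)$, and
$$\mathcal E(f_\Lambda)^2=\int|E(\xi,\Lambda^\top\xi)|^2\langle\xi\rangle^{-2s}\,d\xi .$$

**Step 1: Accurate marginals exclude error at low frequencies.** We show that if $T\ge1$ and $\delta'T^s\le1$, then
$$\int_{|\omega|\le T}|E(\omega)|^2\,d\omega\le C(\delta'T^s)^2.\tag{9}$$

For measures on a product of copies of $\mathbb R^d$, put
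$$\|\nu\|_T^2=\int|\mathcal F\nu(\omega)|^2\prod_l\langle\omega_l/T\rangle^{-2s}\,d\omega .$$
This norm is multiplicative on tensor products. We have $\|P_l\|_T\le\|p_l\|_2$ and $\|\hat P_l-P_l\|_T\le\delta'T^s$. Expanding the product, as in Lemma 3 of Simon-Gabriel et al. (2016), gives $\|\hat P-P\|_T\le C\delta'T^s$.

Let $G$ have $\|G\|_2=1$ and spectrum in $\{|\omega|\le T\}$. Let $\chi_1$ be a smooth cutoff equal to $1$ on $I^m$ and supported in the neighbourhood above. Put $G_1=\chi_1\cdot(G\circ\Phi_0)$. The chain rule and the density bound give $\|D^jG_1\|_2\le C_jT^j$. Using this for $j\le\lceil ms\rceil$,
$$\int|\mathcal FG_1(\omega)|^2\prod_l\langle\omega_l/T\rangle^{2s}\,d\omega\le C.$$
By Cauchy–Schwarz, $|\int G\circ\Phi_0\,d(\hat P-P)|\le C\delta'T^s$. Taking the supremum over $G$ proves (9).

**Step 2: Every long box contains error at high frequencies.** Let $M=c_2n^{a/s}$ with $c_2\le1$, and define $R$ by $R^dM^{(m-1)d}=C_1n^m$. For large $n$ we have $1\le M\le n^{1/d}\le R$. Let
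$$B=[-R,R]^d\times[-M,M]^{(m-1)d}.$$
Lemma 9 gives
$$\int_B|E(\xi,\Lambda^\top\xi+\zeta)|^2\,d\xi\,d\zeta\ge c_1\qquad(|\Lambda|\le1).$$

Let $B'$ be the part of $B$ where $|\xi|>2\sqrt{md}\,M/\tau$. The volume-preserving map $(\xi,\zeta)\mapsto(\xi,\Lambda^\top\xi+\zeta)$ sends $B\setminus B'$ into a centred ball of radius $C_3M$, where $C_3\ge1$ does not depend on $c_2$. By (9), for small $c_2$ this part contributes at most $Cc_2^{2s}\le c_1/2$. Therefore
$$\int_{B'}|E(\xi,\Lambda^\top\xi+\zeta)|^2\,d\xi\,d\zeta\ge c_1/2.\tag{10}$$

**Step 3: Averaging over $\Lambda$.** For $(\xi,\zeta)\in B'$ we have
$$\Lambda^\top\xi+\zeta=(\Lambda+\Delta)^\top\xi,\qquad\Delta=\frac{\xi\zeta^\top}{|\xi|^2},\qquad|\Delta|=\frac{|\zeta|}{|\xi|}\le\frac\tau2 .$$
Integrate (10) over $|\Lambda|\le\tau/2$, and for each fixed $(\xi,\zeta)$ translate $\Lambda$ by $\Delta$. This gives
$$c\le(2M)^{(m-1)d}\int_{|\Lambda|\le\tau}\int_{[-R,R]^d}|E(\xi,\Lambda^\top\xi)|^2\,d\xi\,d\Lambda\le CM^{(m-1)d}R^{2s}\int_{|\Lambda|\le\tau}\mathcal E(f_\Lambda)^2\,d\Lambda .$$
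Finally,
$$M^{(m-1)d}R^{2s}=Cn^{2m\sigma}M^{-(m-1)(2s-d)}=Cn^{2b(a)}.\qquad∎$$

## C Detailed Proof of Theorem 3

Let $g_l\in C_c^\infty$ be the density of $\varphi_l(X_l)$. By (F3), applied to $\varphi_l^{-1}$ and $\varphi_0$, it suffices to find positive measures $\hat Q_l$ on $\operatorname{supp}g_l$, with at most $n$ atoms each, such that
$$\|\hat Q_l-g_l\|\le Cn^{-\sigma},\qquad\|\hat Q_1*\dots*\hat Q_m-g_1*\dots*g_m\|\le Cn^{-m\sigma}.$$

**Step 1: Grids with random spacings.** Let $T=c_0n^{1/d}$ and $R=T^m$. Let $D_l$ be diagonal matrices whose entries $T_{l,j}$ are independent and uniform on $[T,2T]$. Put
$$\hat Q_l=(\det D_l)^{-1}\sum_{z\in D_l^{-1}\mathbb Z^d}g_l(z)\,\delta_z,\qquad\text{so that}\qquad\mathcal F\hat Q_l(\xi)=\sum_{\omega\in\mathbb Z^d}\mathcal Fg_l(\xi-D_l\omega).$$
For small $c_0$ and large $n$ there are at most $n$ atoms. The sum $\sum_\omega|\mathcal Fg_l(\xi-D_l\omega)|$ is uniformly bounded. Hence, for all spacings,
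$$\|\hat Q_l-g_l\|^2\le C\sum_{\omega\ne0}\int|\mathcal Fg_l(\xi-D_l\omega)|\langle\xi\rangle^{-2s}\,d\xi\le C\sum_{\omega\ne0}|T\omega|^{-2s}\le CT^{-2s}.$$

**Step 2: The dual grids rarely come close.** For $y\in\mathbb Z^d$, let $Z_y$ be the supremum of $|\prod_l\mathcal F\hat Q_l-\prod_l\mathcal Fg_l|$ over $y+[0,1]^d$. The squared output error is at most $C\sum_yZ_y^2\langle y\rangle^{-2s}$.

The rapid decay of $\mathcal Fg_l$ gives $Z_y=O(T^{-\infty})$ for $|y|_\infty\le T/4$. It also gives, for every $\theta>0$ and all $y$,
$$Z_y^\theta\le C_\theta\prod_{l,j}\langle\operatorname{dist}(y_j,T_{l,j}\mathbb Z)\rangle^{-2}.$$

Suppose the multiple of $T_{l,j}$ nearest to a real number $v$ is $iT_{l,j}$ with $i\ne0$. Then $|v|/(3T)\le|i|\le2|v|/T$. For each such $i$ we have $\mathbb E\langle v-iT_{l,j}\rangle^{-2}\le2/(T|i|)$. Summing over $i$,
$$\mathbb E\langle\operatorname{dist}(v,T_{l,j}\mathbb Z)\rangle^{-2}\le\langle v\rangle^{-2}+C/T .$$
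By independence, $\mathbb EZ_y^\theta\le C_\theta\prod_j(\langle y_j\rangle^{-2m}+1/R)$. Since $\sum_{|i|>T/4}\langle i\rangle^{-2m}\le C/R$, we obtain
$$\sum_{T/4<|y|_\infty\le V}\mathbb EZ_y^\theta\le C_\theta\,\frac VR\Big(1+\frac VR\Big)^{d-1}\qquad(V\ge1).$$

**Step 3: Choosing the spacings.** Let $\Sigma_1$ and $\Sigma_2$ be the sums of $Z_y^2\langle y\rangle^{-2s}$ over $T/4<|y|_\infty\le R$ and over $|y|_\infty>R$, respectively. Dyadic summation with $\theta=2$ gives $\mathbb E\Sigma_2\le CR^{-2s}$, since $2s>d$.

For $\Sigma_1$ we use a fractional moment. As $1/(4s)<1$, subadditivity and dyadic summation give
$$\mathbb E\,\Sigma_1^{1/(4s)}\le\sum_{T/4<|y|_\infty\le R}\langle y\rangle^{-1/2}\,\mathbb EZ_y^{1/(2s)}\le CR^{-1/2}.$$
By Markov's inequality, $\Sigma_1+\Sigma_2\le CR^{-2s}$ with positive probability. Fix spacings for which this holds. Since $R^{-s}=Cn^{-m\sigma}$, the theorem follows. ∎

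## D Detailed Proof of Corollary 4

Use the construction of Appendix A.2 with $\epsilon=1/2$, and with $q$, $M$ and $J$ as in Appendix A.5. Choose $a>0$ so small that $\beta\,b(a)>1/2$ and $T^d\le N^{1/2}$. Note that $T$ still grows like a positive power of $N$. Compress the functions
$$\tilde p_l=\chi v_l,\qquad v_l=\vartheta_T*P_{l,N}.$$

**Step 1: Compression.** Bernstein's inequality gives $\|\tilde p_l\|_{C^j}\le C_jT^j\|v_l\|_\infty$. Moreover, $\|v_l\|_\infty\le C\int_{|\xi|\le2T}|\mathcal FP_{l,N}|$, so
$$(\mathbb E\|v_l\|_\infty^2)^{1/2}\le C\big(\|\mathcal Fp_l\|_1+T^dN^{-1/2}\big)\le C.$$
The construction (5) is linear in $\tilde p_l$. Conditionally on the data, Proposition 8 therefore holds with its output bound multiplied by $\prod_l\|v_l\|_\infty$. Since the samples are independent,
$$\mathbb E\Big\|f_\#\hat P-f_\#\bigotimes_l\tilde p_l\Big\|^2\le C(\log n)^{2ms}n^{-2b(a)}=o(1/N).$$

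**Step 2: Smoothing.** We have $\tilde p_l-P_{l,N}=\chi\cdot(v_l-P_{l,N})$. By (F3),
$$\mathbb E\|\tilde p_l-P_{l,N}\|^2\le C\int_{|\xi|\ge T}\Big(|\mathcal Fp_l(\xi)|^2+\frac1N\Big)\langle\xi\rangle^{-2s}\,d\xi=o(1/N).$$
Applying (F3) to $f$ with all variables but one frozen gives, for signed measures on $I$,
$$\Big\|f_\#\bigotimes_j\nu_j\Big\|\le C\,\|\nu_l\|\prod_{j\ne l}\|\nu_j\|_{TV}.\tag{11}$$
Replace $\tilde p_l$ by $P_{l,N}$ one index at a time. By (11), independence and $\|\tilde p_j\|_{TV}\le C\|v_j\|_\infty$, each replacement changes the output by $o(N^{-1/2})$ in root mean square. Together with Step 1, this proves the corollary. ∎
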